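# How general is the generalized Opial's theorem? A converse in Hilbert space and a critical exponent in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cegielski's generalization of Opial's theorem concerns Fejér monotone sequences whose steps dominate the displacement $\|Ux_k-x_k\|$ of a nonexpansive operator $U$. Later versions ask only that $U-I$ be demiclosed at zero. We study what is gained by this change. In a Hilbert space, for closed convex fixed point sets, nothing is gained: a nonexpansive comparison operator can always be constructed. In the real space $L_p[0,1]$, $1<p<\infty$, $p\neq2$, there is an obstruction. We prove that a nonexpansive operator on a ball, other than the identity, can agree with the identity to order $q$ at the centre if and only if $q\le\kappa_p$. The constant $\kappa_p$ is explicit; for example, $\kappa_4=9$. For each $q>\kappa_p$ we construct a sequence with $\|x_{k+1}-x_k\|\ge\|x_k\|^q$ which is covered by the demiclosed version of the theorem, but admits no nonexpansive comparison operator on the unit ball except the identity.

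**Keywords:** nonexpansive operators, Opial's theorem, demiclosedness, Fejér monotone sequences, unique continuation.

## 1. Introduction

Let $U$ be a nonexpansive operator in a real Hilbert space $\mathcal H$, with $\operatorname{Fix}U\ne\varnothing$. Let $(x_k)$ be Fejér monotone with respect to $\operatorname{Fix}U$, with $\|x_{k+1}-x_k\|\to0$. Extending the theorem of Opial (1967), Cegielski (2007, Theorem 1) proved that $(x_k)$ converges weakly to a fixed point of $U$, provided that

$$\|x_{k+1}-x_k\|\ge\alpha\|Ux_k-x_k\|,\qquad k=1,2,\dots, \tag{1}$$

for some $\alpha>0$. The operators which generate the sequence need not be nonexpansive, and $U$ serves only for comparison.

Subsequent work removed nonexpansivity from the comparison operator as well. It was replaced by demiclosedness of $U-I$ at zero (Cegielski, Censor, 2011), or by weak regularity of the generating operators (Cegielski, Reich, Zalas, 2018; see also the coherent sequences of Bauschke, Combettes, 2001). These classes of operators are much larger. It does not follow that more sequences are covered, because one is free to choose $U$ in (1).

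We show that, in a Hilbert space, (1) with a nonexpansive $U$ is also necessary for convergence to a point of a closed convex set, as long as the sequence does not pause outside that set. In this sense the theorem of 2007 cannot be improved. The proof is short and uses the nonexpansivity of metric projections.

Most of the paper concerns what happens when projections are not nonexpansive. We work in $L_p$ with a single fixed point, where both versions of the convergence theorem remain true by the demiclosedness principle of Browder (1968). We prove a lower bound, with the exact exponent, for the displacement of every nonexpansive operator on a ball other than the identity. This bound separates the two versions.

## 2. Main results

An operator $U$ in a normed space is *nonexpansive* if it is 1-Lipschitz. A sequence $(x_k)$ is *Fejér monotone* with respect to $F$ if $(\|x_k-z\|)$ is nonincreasing for each $z\in F$. We call a function $r:C\to[0,\infty)$ *demiclosed with respect to* $F$ if

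$$y_j\in C,\quad y_j\rightharpoonup y,\quad r(y_j)\to0\qquad\Longrightarrow\qquad y\in F.$$

For $r(x)=\|Tx-x\|$ and $F=\operatorname{Fix}T$, this is demiclosedness of $T-I$ at zero.

**THEOREM 1** *Let $F\subset\mathcal H$ be nonempty, closed and convex, let $C\subset\mathcal H$, and let $r:C\to[0,\infty)$. Suppose that $C$ is bounded or $\mathcal H$ is separable. The following conditions are equivalent:*

(a) *$r$ is demiclosed with respect to $F$;*

(b) *there is a nonexpansive $U:\mathcal H\to\mathcal H$ with $\operatorname{Fix}U=F$ such that, on each bounded subset of $C$, the inequality $r(x)\ge\alpha\|Ux-x\|$ holds with some $\alpha>0$.*

From now on $1<p<\infty$, $p\ne2$, and $L_p$ denotes the real space $L_p[0,1]$. Set

$$m_p=\max_{0\le t\le1}\frac{|t-t^{p-1}|}{1+t^p},\qquad \kappa_p=1+\frac1{m_p^2}. \tag{2}$$

For $p=4$ the quotient equals $u/(u^2+2)$ with $u=1/t-t$, so $m_4^2=1/8$ and $\kappa_4=9$. As $p\to2$ we have $\kappa_p\to\infty$.

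**THEOREM 2** (i) *There is $\gamma_p>0$ with the following property. Let $D\subset L_p$ be open and connected, let $U:D\to L_p$ be nonexpansive and different from the identity, and let $z\in D$. Then, for some $c>0$ and all sufficiently small $t>0$,*

$$\sup_{\|x-z\|\le t}\|Ux-x\|\ge c\,t^{\kappa_p}|\ln t|^{-\gamma_p}. \tag{3}$$

(ii) *There is a nonexpansive $U_0:L_p\to L_p$ with $\operatorname{Fix}U_0=\{0\}$ and $\|U_0x-x\|\le\|x\|^{\kappa_p}$ for all $x$.*

**REMARK 1** The closest earlier results that we know concern exact fixed points. In dimension at least three, the radial retraction onto a ball is nonexpansive only in inner product spaces (de Figueiredo, Karlovitz, 1967), and only in such spaces can a bounded smooth convex body be a nonexpansive retract (Bruck, 1974). The qualitative consequence of (3), that $\operatorname{Fix}U$ has empty interior, belongs to the theory of optimal sets of Beauzamy and Maurey (1977). The contribution of Theorem 2 is that the order of contact with the identity is finite, together with its largest value. The statement resembles the rigidity theorem of Burns and Krantz (1994) for holomorphic maps. The constant $m_p$ is known from the study of the numerical index of $L_p$ (Martín, Merí, Popov, 2011).

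The first proof uses an infinite convex combination of nonexpansive operators, a device of Bruck (1973).

*Proof of Theorem 1.* Condition (b) implies (a), because $U-I$ is demiclosed at zero (Opial, 1967, Lemma 2).

Assume (a). We may suppose that $F\neq\mathcal H$. Call a half-space $H=\{x:\langle a,x\rangle\le\beta\}$ *strict* if $\sup_{z\in F}\langle a,z\rangle<\beta$. The strict half-spaces have intersection $F$. If $H$ is strict, then $r$ is bounded away from zero on every bounded subset of $C\setminus H$. Otherwise weak compactness and (a) would give $y\in F$ with $\langle a,y\rangle\ge\beta$.

There are closed convex sets $K_n$ with $\bigcap_nK_n=F$ such that, for all $n$ and $R$,

$$\delta_{n,R}:=\inf\big(\{1\}\cup\{r(x):x\in C\setminus K_n,\ \|x\|\le R\}\big)>0.$$

Indeed, if $\mathcal H$ is separable, the Lindelöf property provides countably many strict half-spaces with intersection $F$. If $C$ is bounded, let $K_n$ be the closed convex hull of $F\cup\{x\in C:r(x)\le1/n\}$. Every strict half-space then contains $K_n$ for large $n$.

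Choose weights $\omega_n$ proportional to $2^{-n}\delta_{n,n}$ with sum one, and set $U=\sum_n\omega_nP_{K_n}$. This operator is nonexpansive and fixes every point of $F$. For $z\in F$ we have

$$\langle x-Ux,x-z\rangle\ge\sum_n\omega_n\,d(x,K_n)^2,$$

so $\operatorname{Fix}U=F$. If $x\in C$ and $\|x\|\le R$, then

$$\|Ux-x\|\le\sum_{n:\,x\notin K_n}\omega_n\,d(x,F)\le r(x)\,d(x,F)\sum_n\frac{\omega_n}{\delta_{n,R}}.$$

The last series converges, since $\delta_{n,R}\ge\delta_{n,n}$ for $n\ge R$. This proves (b). ■

For Theorem 2 we average $I-U$ into an operator on random variables. We then follow a heavy-tailed variable towards zero, multiplying it repeatedly by independent factors close to one.

Write $\kappa=\kappa_p$ and $Js=|s|^{p-1}\operatorname{sgn}s$. We apply $J$ pointwise to functions and put $\langle x,y\rangle=\int xy$. For a random variable $f$, let $\|f\|_p=(\mathbb E|f|^p)^{1/p}$. We call $f$ *symmetric* if $f$ and $-f$ have the same law. A *random sign* is a symmetric variable with values $\pm1$.

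**LEMMA 1** *Every random variable $\xi$ with $\|\xi\|_p<\infty$ satisfies*

$$\mathbb E\xi\cdot\mathbb EJ\xi+m_p^2\,\mathbb E|\xi|^p\ge0. \tag{4}$$

*There is a variable $\xi$ with two values $\xi_-<0<\xi_+$ such that*

$$\mathbb E\xi=-1,\qquad \mathbb E|\xi|^p=(\kappa-1)\,\mathbb EJ\xi. \tag{5}$$

*Proof.* Suppose first that $\xi$ has two values. Unless they have opposite signs, (4) is clear. By homogeneity we may take them to be $1$ and $-t^2$, $t>0$, with probabilities $a$ and $b$. Since $a+b=1$,

$$\begin{aligned}
\mathbb E\xi\cdot\mathbb EJ\xi&=(a-bt^p)^2-ab(t-t^{p-1})^2,\\
\mathbb E|\xi|^p&=(a-bt^p)^2+ab(1+t^p)^2.
\end{aligned}$$

The quotient in (2) is invariant under $t\mapsto1/t$, so (4) follows. Equality holds if $t$ is a maximizer in (2) and $a=bt^p$. In that case $\mathbb E\xi\neq0$, and rescaling gives (5).

For a general $\xi$ put $e=\mathbb E\xi$ and $G(s)=eJs+m_p^2|s|^p$. If $s<e<s'$, then (4) for the law on $\{s,s'\}$ with mean $e$ gives

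$$\frac{G(s)}{s-e}\le\frac{G(s')}{s'-e}.$$

Also $G(e)\ge0$. Hence there is $\ell\in\mathbb R$ with $G(s)\ge\ell(s-e)$ for all $s$. It follows that $\mathbb EG(\xi)\ge0$, which is (4). ■

In Lemmas 2–5, $B$ is the closed unit ball of $L_p$, and $U:B\to L_p$ is nonexpansive with $U0=0$. Put

$$A=I-U,\qquad\psi(x)=\langle Ax,Jx\rangle,\qquad N(t)=\sup_{\|x\|\le t}\psi(x).$$

By Hölder's inequality, $A$ is accretive:

$$\langle Ax-Ax',J(x-x')\rangle\ge0\qquad(x,x'\in B). \tag{6}$$

In particular $\psi\ge0$. By the equality case of Hölder's inequality, $\psi(x)=0$ only if $Ux=x$. By (6), $\psi$ is nondecreasing along rays from zero, so $N(t)=\sup_{\|x\|=t}\psi(x)$.

**LEMMA 2** *Fix $y\in L_p$ with $\|y\|=1$. To each probability law $\nu$ on $\mathbb R$ with $\int|s|^pd\nu<1$ one can assign $a_\nu\in L_p(\nu)$ so that the following holds. For a random variable $f$ with law $\nu$, write*

$$\bar Af=a_\nu(f),\qquad\Psi(f)=\mathbb E[\bar Af\cdot Jf].$$

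*Then:*

(a) *$\mathbb E[\bar Ag\cdot J(f-g)]\le\mathbb E[\bar Af\cdot J(f-g)]$ for all jointly distributed $f,g$ with $\|f\|_p,\|g\|_p<1$;*

(b) *$\Psi(f)\le N(t)$ if $\|f\|_p<t\le1$;*

(c) *$s^{p-1}\bar As\ge\frac12\psi(sy)$ for every constant $s\in(0,1)$;*

(d) *if $\nu$ is symmetric, then $a_\nu$ has an odd representative with $sa_\nu(s)\ge0$.*

*Proof.* Put $A'x=\frac12(Ax-A(-x))$ on $B$, and $A'x=0$ elsewhere. The map $A'$ is odd, Borel and bounded in norm by 2. On $B$ it satisfies (6) and

$$\langle A'x,Jx\rangle=\tfrac12\big(\psi(x)+\psi(-x)\big). \tag{7}$$

For each $n$, split $y=y_1+\dots+y_n$ into disjointly supported functions with $\|y_j\|^p=1/n$. Let $c_j(x)=n\langle A'x,Jy_j\rangle$. Hölder's inequality on each support gives

$$\frac1n\sum_j|c_j(x)|^p\le\|A'x\|^p\le2^p.$$

With $f_1,\dots,f_n$ independent of law $\nu$, define

$$a_{n,\nu}(s)=\frac1n\sum_{j=1}^n\mathbb E\,c_j\Big(sy_j+\sum_{l\ne j}f_ly_l\Big).$$

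By Jensen's inequality, the norm of $a_{n,\nu}$ in $L_p(\nu)$ is at most 2. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, the same for all $\nu$, and let $a_\nu$ be the weak limit of $a_{n,\nu}$ along $\mathcal U$.

Let $h$ be jointly distributed with $f$, with $\|h\|_p<\infty$. Take independent copies $(f_j,h_j)$ of $(f,h)$, and set $\hat f=\sum_j f_jy_j$ and $\hat h=\sum_j h_jy_j$. Then $J\hat h=\sum_j Jh_j\,Jy_j$. Conditioning the $j$-th term on $(f_j,h_j)$, we get

$$\mathbb E\langle A'\hat f,J\hat h\rangle=\frac1n\sum_j\mathbb E[c_j(\hat f)Jh_j]=\mathbb E[a_{n,\nu}(f)Jh].$$

Consequently,

$$\mathbb E[\bar Af\cdot Jh]=\lim_{\mathcal U}\mathbb E\langle A'\hat f,J\hat h\rangle. \tag{8}$$

Since $\mathbb E\|\hat h\|^p=\|h\|_p^p$, an event of probability $\delta$ contributes at most $2\delta^{1/p}\|h\|_p^{p-1}$ in absolute value to the last expectation. Moreover, $\|\hat f\|^p=\frac1n\sum_j|f_j|^p$ tends to $\|f\|_p^p$ in probability.

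To prove (a), apply (8) to $f$ and to $g$ with $h=f-g$, using independent copies of the pair $(f,g)$. With probability tending to one, both $\hat f$ and $\hat g$ lie in $B$, where $A'$ satisfies (6). In the same way, (7) and (8) with $h=f$ give (b). For a constant $f=s$ we have $\hat f=sy$, and (7) gives (c).

If $\nu$ is symmetric, every $a_{n,\nu}$ is odd, so $a_\nu$ has an odd representative. The set $S=\{s:sa_\nu(s)<0\}$ is symmetric. Let $g=-f$ where $f\in S$, and $g=f$ elsewhere. Then $g$ has law $\nu$, and (a) gives $\mathbb E[\mathbf 1_{\{f\in S\}}a_\nu(f)Jf]\ge0$. Thus $\nu(S)=0$, which proves (d). ■

The next lemma shows that the averaged operator detects, on symmetric variables, the displacement of $U$ in the direction $y$.

**LEMMA 3** *There are $\vartheta\in(0,\frac12)$ and $K_1>0$, depending only on $p$, such that*

$$\psi(\vartheta\lambda y)\le K_1\Psi(f)$$

*whenever $f$ is symmetric, $\|f\|_p<1$ and $|f|\ge3\lambda>0$.*

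*Proof.* Let $h$ be symmetric with $|h|\le2\lambda$. Realize the two laws as $f=\sigma|f|$ and $h=\sigma|h|$, where $\sigma$ is a random sign independent of the moduli. Then $\lambda\le\sigma(f-h)\le|f|$. By Lemma 2(d), $\sigma\bar Af$ and $\sigma\bar Ah$ are nonnegative. Lemma 2(a) therefore gives

$$\lambda^{p-1}\mathbb E|\bar Ah|\le\Psi(f). \tag{9}$$

Both sides of (9) depend only on the laws of $h$ and $f$.

Now take independent random signs $\sigma,\tau$ and put

$$g=\lambda(\sigma+2\vartheta),\qquad h_1=2\lambda\sigma,\qquad h_2=\lambda\tau\mathbf 1_{\{\sigma=1\}},\qquad h_3=\lambda\tau\mathbf 1_{\{\sigma=-1\}}.$$

Each $h_l$ is symmetric and satisfies (9). The vectors

$$u_l=\lambda^{1-p}\big(\mathbb E[J(h_l-g)\mid\sigma=1],\ \mathbb E[J(h_l-g)\mid\sigma=-1]\big)\in\mathbb R^2$$

depend only on $p$ and $\vartheta$, and are continuous in $\vartheta$. At $\vartheta=0$ they are

$$u_1=(1,-1),\qquad u_2=(-2^{p-2},1),\qquad u_3=(-1,2^{p-2}).$$

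These vectors satisfy $(1+2^{p-2})u_1+u_2+u_3=0$, and they span the plane because $p\ne2$. Hence zero is an interior point of their convex hull. Fix $\vartheta\in(0,\frac12)$ and $\delta>0$ so small that the convex hull of $u_1,u_2,u_3$ contains $[-\delta,\delta]^2$.

The variable $\bar Ag$ is a function of $\sigma$, and $|h_l-g|\le4\lambda$. By the choice of $\delta$, Lemma 2(a) and (9),

$$\delta\lambda^{p-1}\mathbb E|\bar Ag|\le\max_l\mathbb E[\bar Ag\cdot J(h_l-g)]\le\max_l\mathbb E[\bar Ah_l\cdot J(h_l-g)]\le4^{p-1}\Psi(f).$$

Finally, Lemma 2(a) for $g$ and the constant $s=\vartheta\lambda$ gives

$$\tfrac12\big((1+\vartheta)^{p-1}-(1-\vartheta)^{p-1}\big)\,\bar As\le2^{p-1}\mathbb E|\bar Ag|.$$

The last two estimates and Lemma 2(c) prove the claim. ■

We call a symmetric, almost surely nonzero variable $f$ *$\varepsilon$-heavy* if

$$\mathbb E\big[|f|^pb(r|f|)\big]\le r^\varepsilon\,\mathbb E\big[|f|^pb(|f|)\big] \tag{10}$$

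for all $r\ge1$ and all Borel functions $b\ge0$. A change of variables shows that (10) holds if $|f|$ has density proportional to $s^{-1-p-\varepsilon}$ on a half-line $[s_0,\infty)$, $s_0>0$. By conditioning, (10) is preserved when $f$ is multiplied by an independent positive variable.

**LEMMA 4** *There are $\varepsilon_0\in(0,1]$ and $K>0$, depending only on $p$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $\xi$ be as in (5), and put $\zeta=1+\varepsilon\xi$ and $\rho=\|\zeta\|_p$. Then $\zeta>0$, $\frac12\le\rho<1$, and*

$$\Psi(\zeta f)\ge\rho^{\,p-1+\kappa+K\varepsilon}\,\Psi(f)$$

*for every $\varepsilon$-heavy $f$ independent of $\xi$ with $\|f\|_p<1$.*

*Proof.* All constants in the $O$-terms depend only on $p$. Since $\mathbb E\xi=-1$, we have $\rho=1-\varepsilon+O(\varepsilon^2)$. Thus the first two assertions hold for small $\varepsilon$.

Let $\zeta_\pm=1+\varepsilon\xi_\pm$ have probabilities $\pi_\pm$. The variable $g=\zeta f$ is symmetric, so $\bar Ag=g\,b(|g|)$ with $b\ge0$ by Lemma 2(d). Put

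$$I_\pm=\mathbb E\big[|f|^pb(\zeta_\pm|f|)\big],\qquad\eta=(\zeta_-/\zeta_+)^\varepsilon=1-O(\varepsilon^2).$$

By (10), $I_-\ge\eta I_+$. Therefore

$$\Psi(g)=\pi_+\zeta_+^pI_++\pi_-\zeta_-^pI_-\ge\eta\rho^pI_+. \tag{11}$$

In particular, $I_+$ and $I_-$ are finite.

We have $J(g-f)=\varepsilon^{p-1}J\xi\,Jf$ and $J\xi_-<0$. Lemma 2(a) and independence give

$$\begin{aligned}
\mathbb EJ\xi\cdot\Psi(f)&\le\pi_+\zeta_+(J\xi_+)I_++\pi_-\zeta_-(J\xi_-)I_-\\
&\le\big(\pi_+\zeta_+J\xi_++\eta\,\pi_-\zeta_-J\xi_-\big)I_+\\
&=\big(\mathbb EJ\xi+\varepsilon\mathbb E|\xi|^p+O(\varepsilon^2)\big)I_+.
\end{aligned}$$

By (5), $\mathbb EJ\xi>0$, and we obtain $\Psi(f)\le(1+(\kappa-1)\varepsilon+O(\varepsilon^2))I_+$. Together with (11), this yields

$$\Psi(g)\ge\exp\big(-(p-1+\kappa)\varepsilon-O(\varepsilon^2)\big)\Psi(f).$$

Since $\Psi(f)\ge0$ and $\ln\rho=-\varepsilon+O(\varepsilon^2)$, the assertion follows for suitable $K$ and $\varepsilon_0$. ■

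**LEMMA 5** *There is $c_0\in(0,\frac12]$, depending only on $p$, such that*

$$N(t)\ge c_0\,t^{\,p-1+\kappa+K\varepsilon}\,N(c_0\varepsilon^{1/p}) \tag{12}$$

*for all $0<t\le\frac12$ and $0<\varepsilon\le\varepsilon_0$.*

*Proof.* Fix a unit vector $y$ and apply Lemma 2. Put $\lambda=\frac16\big(\varepsilon/(p+\varepsilon)\big)^{1/p}$. Let $f_0$ be symmetric, with $|f_0|$ having density proportional to $s^{-1-p-\varepsilon}$ on $[3\lambda,\infty)$. Then $f_0$ is $\varepsilon$-heavy and $\|f_0\|_p=\frac12$.

Set $f_n=\zeta_1\cdots\zeta_nf_0$, where the $\zeta_j$ are copies of $\zeta$, independent of each other and of $f_0$. Each $f_n$ is $\varepsilon$-heavy, and $\|f_n\|_p=\rho^n/2$. Take the least $n$ with $\rho^n/2<t$. Then $n\ge1$ and $\rho^n\ge2\rho t\ge t$. Lemmas 2(b), 4 and 3 give

$$N(t)\ge\Psi(f_n)\ge t^{\,p-1+\kappa+K\varepsilon}\Psi(f_0)\ge K_1^{-1}t^{\,p-1+\kappa+K\varepsilon}\psi(\vartheta\lambda y).$$

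Now take the supremum over $y$, and note that $\lambda\ge\frac16(p+1)^{-1/p}\varepsilon^{1/p}$. ■

*Proof of Theorem 2.* (i) If $z'\in\operatorname{Fix}U$ and $z'+RB\subset D$, then Lemma 5 applies to the operator $x\mapsto(U(z'+Rx)-z')/R$.

Suppose that $z'$ is an interior point of $\operatorname{Fix}U$. Then $N(t)=0$ for small $t$, and (12) shows that $U$ is the identity on $z'+c_0\varepsilon_0^{1/p}RB$. This radius depends only on $p$ and $R$. Hence the interior of $\operatorname{Fix}U$ is relatively closed in $D$. Since $D$ is connected and $U\neq I$, this interior is empty.

If $Uz\ne z$, then (3) is trivial. Otherwise we rescale so that $z=0$ and $B\subset D$. By the preceding paragraph, $N(t)>0$ for every $t\in(0,1]$. Inequality (12) with $\varepsilon=\varepsilon_0$ gives $c_1>0$ such that

$$N(t)\ge c_1t^Q\quad(0<t\le\tfrac12),\qquad Q=p-1+\kappa+K\varepsilon_0.$$

For small $t$, apply (12) again with $\varepsilon=1/|\ln t|$:

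$$N(t)\ge c_0e^{-K}t^{\,p-1+\kappa}\cdot c_1c_0^Q|\ln t|^{-Q/p}.$$

Since $N(t)\le t^{p-1}\sup_{\|x\|\le t}\|Ux-x\|$, we obtain (3) with $\gamma_p=Q/p$.

(ii) Let $A_0x=\|x\|^{\kappa-1}x$. Fix $x,h\in L_p$. Wherever $w=x+sh\ne0$,

$$\frac d{ds}\langle A_0(x+sh),Jh\rangle=\|w\|^{\kappa-1}\Big(\|h\|^p+(\kappa-1)\frac{\langle h,Jw\rangle\langle w,Jh\rangle}{\|w\|^p}\Big).$$

Regard $\xi=h/w$ as a random variable under the probability density $|w|^p/\|w\|^p$. The expression in parentheses is at least

$$\|w\|^p\big(\mathbb E|\xi|^p+m_p^{-2}\,\mathbb E\xi\cdot\mathbb EJ\xi\big),$$

which is nonnegative by (4). Hence $A_0$ satisfies (6) on all of $L_p$, and $I+A_0$ does not decrease distances.

The map $I+A_0$ sends every ray from zero onto itself. Thus $U_0=(I+A_0)^{-1}$ is defined everywhere and is nonexpansive. Its only fixed point is zero, and $\|x-U_0x\|=\|U_0x\|^\kappa\le\|x\|^\kappa$. ■

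**REMARK 2** Theorem 2 settles every power: a nonexpansive $U\ne I$ on $B$ with $\|Ux-x\|=O(\|x\|^q)$ as $x\to0$ exists exactly when $q\le\kappa_p$. We do not know whether the logarithm in (3) can be removed. The theorem has no analogue in $\ell_p$, where truncation of all coordinates to $[-1,1]$ is nonexpansive and fixes the unit ball.

We now return to inequality (1), which is imposed only along one sequence. It forces $x_{k+1}\ne x_k$ outside $\operatorname{Fix}U$. In a Hilbert space, this is the only restriction that it adds to convergence.

**COROLLARY 1** *Let $F\subset\mathcal H$ be nonempty, closed and convex. Let $(x_k)$ be Fejér monotone with respect to $F$, with $\|x_{k+1}-x_k\|\to0$ and $x_{k+1}\ne x_k$ whenever $x_k\notin F$. Then $(x_k)$ converges weakly to a point of $F$ if and only if (1) holds for some $\alpha>0$ and some nonexpansive $U:\mathcal H\to\mathcal H$ with $\operatorname{Fix}U=F$.*

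*Proof.* Sufficiency is the theorem of Cegielski quoted in Section 1. For necessity, let $C$ be the bounded set of terms of the sequence, and put

$$r(x)=\inf\{\|x_{k+1}-x_k\|:x_k=x\}.$$

Suppose that $y_j\in C$, $y_j\rightharpoonup y$ and $r(y_j)\to0$. Write $y_j=x_{k_j}$ with $\|x_{k_j+1}-x_{k_j}\|\to0$. Along a subsequence, $k_j$ tends to infinity or is constant. In the first case $y$ is the weak limit of $(x_k)$. In the second case $y=x_k=x_{k+1}$ for some $k$. In both cases $y\in F$, so Theorem 1 applies. ■

In $L_p$ the converse fails even for strongly convergent sequences.

**COROLLARY 2** *Let $q\ge1$. Consider sequences $(x_k)$ in the closed unit ball $B$ of $L_p$ such that*

$$\|x_{k+1}\|\le\|x_k\|,\qquad 0\ne x_k\to0,\qquad\|x_{k+1}-x_k\|\ge\|x_k\|^q. \tag{13}$$

(i) *If $q\le\kappa_p$, all of them satisfy (1) with $\alpha=1$ and one nonexpansive operator whose only fixed point is zero.*

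(ii) *If $q>\kappa_p$, there is such a sequence for which the identity is the only nonexpansive $U:B\to L_p$ satisfying (1) with some $\alpha>0$.*

*Proof.* For (i), take $U_0$ from Theorem 2.

For (ii), let $\mathcal N$ be the set of nonexpansive operators $U:B\to L_p$ with $U0=0$. These operators map $B$ into $B$. By Tychonoff's theorem and weak lower semicontinuity of the norm, $\mathcal N$ is compact in the topology of pointwise weak convergence. Let $(y_j)$ be dense in $B$. The compact sets

$$\mathcal N_n=\Big\{U\in\mathcal N:\max_{j\le n}\langle y_j-Uy_j,Jy_j\rangle\ge1/n\Big\}$$

increase, and their union is $\mathcal N\setminus\{I\}$.

For any $t\in(0,1)$, Theorem 2(i) shows that the open sets

$$\{U\in\mathcal N:\|Ux-x\|>n\|x\|^q\},\qquad0<\|x\|\le t,$$

cover $\mathcal N_n$. Let $E_n$ be a nonempty finite set of points $x$ which gives a subcover. We choose these sets successively, so that the norms in $E_n$ are smaller than $1/n$ and than all norms in $E_{n-1}$. List their union as $z_1,z_2,\dots$ in order of nonincreasing norm.

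Spheres are connected, so there is $z_j'$ with $\|z_j'\|=\|z_j\|$ and $\|z_j'-z_j\|=\|z_j\|^q$. At least one of $\pm z_j'$ has distance at least $\|z_j\|$ from $z_{j+1}$. If $z_j'$ does, form the block $(z_j,z_j')$. Otherwise form the block $(z_j,z_j',-z_j')$. The concatenation $(x_k)$ of these blocks satisfies (13).

Suppose that a nonexpansive $U$ satisfies (1). Then $U0=0$ by continuity, and $\|Uz_j-z_j\|\le\alpha^{-1}\|z_j\|^q$ for all $j$. Hence $U\notin\mathcal N_n$ for every $n>1/\alpha$, and so $U=I$. ■

## 3. Applications and further examples

**EXAMPLE 1** Let $\mathcal H$ be separable. Let $f:\mathcal H\to\mathbb R$ be convex and Lipschitz on bounded sets, with $F=\{x:f(x)\le0\}\ne\varnothing$. Choose subgradients $g(x)\in\partial f(x)$. The *subgradient projection* is given by $Tx=x$ on $F$ and

$$Tx=x-\frac{f(x)}{\|g(x)\|^2}\,g(x)\qquad(x\notin F).$$

This operator may be discontinuous. Nevertheless, $r(x)=\|Tx-x\|$ is demiclosed with respect to $F$, because $g$ is bounded on bounded sets and $f$ is weakly lower semicontinuous. The orbits of $T$ are Fejér monotone, hence bounded. By Theorem 1, a single nonexpansive $U$ with $\operatorname{Fix}U=F$ satisfies (1) along every orbit, with $\alpha$ depending on the orbit.

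**EXAMPLE 2** Let $\mathcal H$ be separable, and let the operators $U_k:\mathcal H\to\mathcal H$ have a nonempty closed convex set $F$ of common fixed points. Suppose that $(U_k)$ is *weakly regular*: every bounded sequence with $\|U_kx_k-x_k\|\to0$ has all its weak cluster points in $F$. Put

$$r(x)=\inf_k\big(\|U_kx-x\|+1/k\big).$$

If $y_j\rightharpoonup y$ and $r(y_j)\to0$, then along a subsequence $\|U_{k_j}y_j-y_j\|\to0$ with $k_j$ strictly increasing. Set $x_{k_j}=y_j$ and fill the other places with one point of $F$. Weak regularity gives $y\in F$.

Theorem 1 now provides a nonexpansive $U$ with $\operatorname{Fix}U=F$ such that, for all bounded sequences,

$$\|U_kx_k-x_k\|\to0\quad\Longrightarrow\quad\|Ux_k-x_k\|\to0.$$

This is the condition of Nakajo, Shimoji and Takahashi (2007), and it supplies the hypothesis of Cegielski (2007, Remark 2). Conversely, the existence of such a $U$ implies weak regularity, by the demiclosedness principle. The two conditions are therefore equivalent in this setting.

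**EXAMPLE 3** For $q>1$, define in any normed space

$$T_qx=\frac{x}{1+\|x\|^{q-1}}.$$

We have $\|T_qx\|\le\|x\|$, $\operatorname{Fix}T_q=\{0\}$ and $\|T_qx-x\|\le\|x\|^q$. Moreover, $\|T_qy_j-y_j\|\to0$ forces $y_j\to0$, so $T_q-I$ is demiclosed at zero. Every sequence (13) satisfies (1) with $T_q$ in place of $U$. By Corollary 2, in $L_p$ all these sequences also have a nonexpansive comparison operator on $B$ with fixed point set $\{0\}$ if and only if $q\le\kappa_p$. In $L_4$ this means $q\le9$.

**EXAMPLE 4** An arbitrarily small change of the Euclidean norm can already destroy Theorem 1. Let $\|\cdot\|$ be a norm on $\mathbb R^3$ for which every linear projection of rank two has norm greater than one. Such norms are dense among all norms (Bosznay, Garay, 1986). Let $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and scalar product.

Let $U:\mathbb R^3\to\mathbb R^3$ be nonexpansive for $\|\cdot\|$, and put $A=I-U$. For $\eta>0$ we have $\|h+\eta(Ay-A(y-h))\|\ge\|h\|$, and hence

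$$\eta\|A(y-h)\|\ge\|h\|-\|h+\eta Ay\|. \tag{14}$$

Suppose that $|u|=\|v\|=1$. There is $h_0\perp u$ with $\|h_0+v\|<\|h_0\|$. If $v\perp u$, take $h_0=-v$. Otherwise use the fact that the projection onto $u^\perp$ along $v$ has norm greater than one. Perturb $h_0$ slightly so that $\langle h_0,u\rangle>0$, and put $h=\eta h_0$ with small $\eta>0$. Then $|u-h|<1$ and $\|h+\eta v\|<\|h\|$.

By compactness, there are $\rho,\beta\in(0,1)$ such that every pair $(u,v)$ admits $h$ and $\eta>0$ with

$$|u-h|\le\rho,\qquad\|h\|-\|h+\eta v\|\ge\beta\eta.$$

For $y\ne0$ with $Ay\ne0$, take $u=y/|y|$ and $v=Ay/\|Ay\|$. Apply (14) with $|y|h$ and $|y|\eta/\|Ay\|$ in place of $h$ and $\eta$. This gives a point $x$ with $|x|\le\rho|y|$ and $\|Ax\|\ge\beta\|Ay\|$.

Iterating, we see that every nonexpansive $U\ne I$ satisfies $\max_{|x|\le t}\|Ux-x\|\ge ct^{q_0}$ for small $t$, where $c>0$ and $q_0=\ln\beta/\ln\rho$. Thus, for $q>\max\{1,q_0\}$, the function $r(x)=\|T_qx-x\|$ satisfies condition (a) of Theorem 1 with $F=\{0\}$, but not condition (b).
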